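\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\clip}[1]{\left\langle #1\right\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Landing on a pad of unknown size: The minimum time, and a memoryless image-based law that approaches it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast a quadrotor can land using only the bearings of the markers on a pad and the translational optical flow, and how much time a depth estimator can save. The vehicle is modeled as a point mass with commanded acceleration at most $U$ and disturbance at most $D<U$. The image measurements are exact, and the size of the pad is only known to lie in a given, arbitrarily wide, interval. The least landing time that can be guaranteed from a hover directly above the pad is determined for every pad size, over all causal controllers that are safe for the whole interval. From height $d$ it equals $2\sqrt{Ud}/(U-D)$, except near the largest size, where it is smaller and also explicit. For every $\epsilon>0$, one locally Lipschitz feedback with no memory comes within a factor $1+\epsilon$ of this time, for all sizes and heights at once. The feedback lands exactly on the center of the pad with zero velocity, and from oblique hovers it is nearly optimal among landing controllers that do not overshoot. In contrast, for vertical flight with $D>0$, every safe, locally Lipschitz memoryless law that is monotone in the optical flow loses a factor of the order of the square root of the ratio of the largest to the actual pad size. A further bound shows that memoryless laws can avoid this loss in vertical flight only if the apparent size of the pad is measured accurately.
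\end{abstract}

\section{Introduction}
A single camera measures lengths only up to a common factor. A vehicle that descends slowly towards a small pad receives the same images as one that descends quickly towards a large and distant pad, although the second needs much more thrust to stop. A vision-based landing controller can deal with this ambiguity in two ways. It can estimate the missing scale from the response of the image to past commands. Alternatively, as in Image-Based Visual Servo (IBVS) control, it can compute the force directly from the current image features.

Tang, Cunha, Cabecinhas, Hamel and Silvestre \cite{tang21} take the second way to fly a quadrotor through a window and onto a pad. Their laws are static functions of image centroids and optical flow, and they stress that neither position, velocity, depth nor height is estimated. In their landing result the height tends to zero asymptotically, the horizontal error is shown to be bounded when disturbances act, and no limit is placed on the force. Their window result uses the width of the window. It is natural to ask how far such guarantees can be improved with the same sensors, and whether doing without an estimator costs anything once the force is limited.

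This paper answers both questions for the landing time. It uses the translational model of \cite{tang21} with exact measurements, a bound $U$ on the commanded acceleration, a bound $D<U$ on the disturbance, and an unknown pad size $\lambda\in[\lambda_-,\lambda_+]$. Define
\begin{equation}\label{eq:T}
T_\lambda(L)=\sqrt{\frac{2(1+\kappa_\lambda)L}{U-D}},\qquad
\kappa_\lambda=\min\Big\{\frac{U+D}{U-D},\ \frac{\lambda_+}{\lambda}\Big\}.
\end{equation}
The contributions are the following.
\begin{enumerate}
\item No causal controller that is safe for all sizes can guarantee to reach the ground from a hover at height $d$ in less than $T_\lambda(d)$. This holds whatever observer or adaptation law the controller contains.
\item An explicit memoryless law lands exactly, from a hover at distance $L$ from the pad, in time at most $(1+\epsilon)T_\lambda(L)$. The same law works for every $\lambda$ and every disturbance. Hence no estimator can save more than a factor $1+\epsilon$ on a vertical approach, or on an oblique approach without overshoot.
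\item The usual structure, in which the optical flow acts as damping, cannot achieve this. In vertical flight with $D>0$, a safe, locally Lipschitz memoryless law that is monotone in the flow is slower by a factor of order $\sqrt{\lambda_+/\lambda}$, however its gains are scheduled on the apparent size of the pad.
\end{enumerate}
The second item may look impossible. A memoryless law must give one command in a visual state that calls for full braking if the pad is large and for full acceleration if it is small. The construction keeps vehicles of different scales in different parts of the visual state space. It separates these parts by barriers that can be crossed only by a vehicle whose image responds strongly enough to the thrust.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:image} gives the image features and the class of controllers. Section~\ref{sec:design} states the bounds and the control law, and applies the law to a window of unknown size. Section~\ref{sec:conclusion} concludes. The main proofs are in the Appendix. The results are theoretical, and no simulations or experiments are reported.

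\subsection{Related Work}
Landing by regulation of the optical flow is analyzed in \cite{herisse12}. In \cite{serra16,dong24} the flow is combined with a normalized centroid to obtain exponential convergence to the target under bounded disturbances. As in \cite{tang21}, the force is not limited in advance and contact takes infinite time. Other designs recover the scale, or a gain matched to it, during the flight \cite{mahony08,decroon16,ho18}. The recent work \cite{alves26} derives the range of gains for which a sampled linear flow loop is stable and rejects the disturbance, assuming that the actuators do not saturate. These results concern particular controller structures, and do not bound what an arbitrary controller can do.

In image coordinates the problem becomes that of a double integrator of unknown mass. Finite-time control of such systems by a bounded force is known \cite{ananievskii97}. So is finite-time convergence without overshoot, both by static feedback \cite{levant07,polyakov22,ruderman24} and by the sub-optimal sliding mode algorithm, which stores the last extremum of the output \cite{bartolini03}. Robust versions of the time-optimal law place the switching curve according to worst-case or statistical information on the plant \cite{newman90,kulczycki04}. Comparison with a controller that knows the parameter is the subject of agnostic control \cite{carruth23a,carruth23b}, where the plants are scalar stochastic systems and the strategies learn from the past. To the author's knowledge, the value \eqref{eq:T}, its approximation for all masses by one static feedback, and the lower bound for monotone laws are new.

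Several ingredients are borrowed. The normalized centroid comes from \cite{serra16,tang21}. The reduction of the control authority to $U-D$ is classical in differential games. Speed divided by the square root of distance is the standard variable of homogeneous sliding mode design \cite{levant07}. The way the barriers are crossed is analogous to phase stability in particle accelerators \cite{mcmillan45}.

\section{Quadrotor Model}\label{sec:model}
The hierarchical architecture of \cite{tang21} is adopted, with an ideal attitude loop, so that the thrust vector $F$ is the input. Let $\xi$ and $v$ be the position and velocity in an inertial frame centered at the pad. With $m$ the mass and $u=ge_3-F/m$, the dynamics are
\begin{equation}\label{eq:sys}
\dot\xi=v,\qquad \dot v=u+\Delta,\qquad |u|\le U,\quad |\Delta|\le D,
\end{equation}
where $|\cdot|$ is the Euclidean norm, $0\le D<U$, and $\Delta$ is an arbitrary measurable signal within its bound. When $U<g$, the bound on $u$ keeps the thrust positive and the tilt at most $\arcsin(U/g)$. Throughout,
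\[
A=U-D,\qquad \kappa=\frac{U+D}{U-D}.
\]

\section{Environment and Image Features}\label{sec:image}
\begin{assumption}\label{as:pad}
The ground is a plane with known downward unit normal $\eta$, and the height is $d=-\eta^\top\xi$. The pad has $M$ markers at points $\lambda S_i$ of the ground, where $\sum_iS_i=0$ and $\frac1M\sum_i|S_i|^2=1$. The size $\lambda$ is an unknown constant in a known interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.
\end{assumption}
\begin{assumption}\label{as:meas}
The outer loop receives, without error or delay, the derotated bearings and the translational optical flow,
\[
p_i=\frac{\lambda S_i-\xi}{|\lambda S_i-\xi|},\qquad \phi=\frac vd,
\]
and nothing else. As in \cite{tang21}, the inertial sensors serve only to obtain the attitude and the angular velocity.
\end{assumption}

\subsection{Information contained in the image}
Since $p_i/(\eta^\top p_i)=(\lambda S_i-\xi)/d$, the normalized centroid and the apparent size of the pad are
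\[
\bar q=-\frac1M\sum_i\frac{p_i}{\eta^\top p_i}=\frac\xi d,\qquad
\varsigma=\Big(\frac1M\sum_i\Big|\frac{p_i}{\eta^\top p_i}+\bar q\Big|^2\Big)^{1/2}=\frac\lambda d .
\]
The current measurements therefore give
\begin{equation}\label{eq:y}
y=\frac{\bar q}\varsigma=\frac\xi\lambda,\qquad \nu=\frac\phi\varsigma=\frac v\lambda ,
\end{equation}
without any knowledge of the $S_i$. Conversely, $p_i=(S_i-y)/|S_i-y|$ and $\phi=-\nu/(\eta^\top y)$, so the measurements depend on $(\xi,v,\lambda)$ only through $(y,\nu)$. The image dynamics are
\begin{equation}\label{eq:img}
\dot y=\nu,\qquad \lambda\dot\nu=u+\Delta .
\end{equation}

\subsection{Admissible controllers}
A \emph{controller} is any causal rule that produces $u(t)$, with $|u(t)|\le U$, from the values of $(y,\nu)$ on $[0,t]$. It may use a clock, internal states and the constants $U,D,\lambda_\pm$. It is \emph{memoryless} if $u(t)$ is a fixed function of $(y(t),\nu(t))$. A \emph{run} is a closed-loop solution with $d(0)>0$, for some size and some disturbance, continued until the first contact with the ground, or forever if there is none.

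The only regularity required is that solutions exist and can be so continued when $\Delta$ is, piecewise in time, a constant vector or a constant multiple of $u$. The second type of disturbance is an error in the actuator gain.

A run \emph{lands at time $T$} if $d>0$ on $[0,T)$ and $\xi(T)=v(T)=0$. A controller is \emph{safe} if no run that starts at rest reaches the ground with non-zero vertical velocity. It is \emph{direct} if every run that starts at rest lands in finite time and does not overshoot, that is, $\xi(0)^\top\xi(t)\ge0$ throughout. Both properties refer to all $\lambda\in[\lambda_-,\lambda_+]$ and all disturbances.

\section{Lower Bounds and Controller Design}\label{sec:design}
\subsection{A bound for all controllers}
\begin{thm}\label{th:lower}
Consider system \eqref{eq:sys} under Assumptions \ref{as:pad} and \ref{as:meas}. Fix $\lambda\in[\lambda_-,\lambda_+]$ and an initial state at rest. Among the runs with these data:
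\begin{enumerate}
\item every safe controller has one that does not reach the ground before time $T_\lambda(d(0))$;
\item every direct controller has one that does not land before time $T_\lambda(|\xi(0)|)$;
\item every controller, even if it is told $\lambda$, has one that does not land before time $2\sqrt{|\xi(0)|/A}$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix \ref{ap:lower}.
\end{proof}

\subsection{A memoryless law that approaches the bound}
Fix the units, so that all quantities are pure numbers, and compute from \eqref{eq:y}
\begin{equation}\label{eq:vars}
r=|y|,\quad s=-\log r,\quad e=-\frac yr,\quad c=\eta^\top e,\quad
\omega=\frac\nu{\sqrt r},\quad x=e^\top\omega,\quad n=\omega-xe .
\end{equation}
Here $e$ is the line of sight to the center of the pad, and $c=d/|\xi|\in(0,1]$. For motion along $e$, the number $x^2/2$ is the deceleration of $y$ needed to stop at the pad. The deceleration that the vehicle can count on is $A/\lambda$, which is unknown.

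Let $\epsilon\in(0,1]$, $\rho=(1+\epsilon)^{1/3}$ and $K=\lfloor\log_\rho(\lambda_+/\lambda_-)\rfloor$. For $k=0,\dots,K$ set
\begin{equation}\label{eq:levels}
z_k=\frac A{\lambda_+}\rho^{k-1},\qquad x_k=\sqrt{2z_k},\qquad
\mu_k=\kappa\rho^3z_k,\qquad m_k=\frac{z_k+\mu_k}{x_k}.
\end{equation}
Let $h>0$ be small, and let $\clip{\cdot}$ denote clipping to $[0,1]$. The command along the line of sight is
\begin{equation}\label{eq:psi}
\psi=1-2\sum_{k=0}^K\clip{\frac{\min\{x-x_k,\ x_k+3h-x\}}h}
\clip{\frac{\dist(\theta_k,\frac h4\mathbb Z)}{h^2}-1},\qquad \theta_k=x-m_ks .
\end{equation}
The band $x_k<x<x_k+3h$ is called \emph{gate} $k$. For small $h$ the gates are disjoint, and so $|\psi|\le1$. Outside the gates $\psi=1$, which means full acceleration towards the pad. In the middle third of a gate $\psi=-1$, which means full braking, except within $2h^2$ of the lines $\theta_k\in\frac h4\mathbb Z$. The strips $\dist(\theta_k,\frac h4\mathbb Z)\le h^2$, where again $\psi=1$, are called \emph{slits}.

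For the motion across the line of sight, define $N_0>0$ by $UN_0/\sqrt{1+N_0^2}=(U+D)/2$, and put
\[
\ell=\frac{h^3c}{\cosh s},\qquad N=\frac{|n|}\ell,\qquad
\beta=\clip{\frac N{N_0}-1},\qquad G(N)=\max\{0,\min\{N,4N_0-N\}\}.
\]
The control law is
\begin{equation}\label{eq:law}
u=\frac{U\,b}{\max\{1,|b|\}},\qquad
b=(1-\beta)\,\psi\,e-\beta\,\frac\omega{|\omega|}-G(N)\,\frac n{|n|}.
\end{equation}
For $N\le N_0$ this is to be read as $b=\psi e-n/\ell$. The law is memoryless, satisfies $|u|\le U$, and is locally Lipschitz on $\{d>0\}$.

\begin{thm}\label{th:upper}
Consider system \eqref{eq:sys} under Assumptions \ref{as:pad} and \ref{as:meas}, with the feedback \eqref{eq:law}. There is $h_0>0$, depending only on $U,D,\lambda_\pm$ and $\epsilon$, such that the following holds for every $h\in(0,h_0]$, every $\lambda\in[\lambda_-,\lambda_+]$ and every disturbance:
\begin{enumerate}
\item if $d(0)>0$ and $(1+\epsilon)|v(0)|^2\le2A\,d(0)$, the vehicle lands in finite time;
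\item if moreover $v(0)=0$, the landing time is at most $(1+\epsilon)\,T_\lambda(|\xi(0)|)$, and until then $|e(t)-e(0)|\le\epsilon$ and $|\xi(t)|\le(1+\epsilon)|\xi(0)|$.
\end{enumerate}
In particular, the controller is safe and direct.
\end{thm}
\begin{proof}
The proof is in Appendix \ref{ap:upper}.
\end{proof}

\begin{remark}
The slits are slanted in the $(s,x)$ plane, and following a slit of gate $k$ requires an image acceleration of about $\mu_k$. A vehicle that can produce this acceleration locks onto a slit and is carried through the gate. A vehicle that cannot do so slips across the slits, spends almost all its time braking, and is held back. The numbers $\mu_k$ are chosen so that any vehicle able to pass one gate is able to brake at the next.
\end{remark}

\begin{remark}
By Theorems \ref{th:lower} and \ref{th:upper}, $T_\lambda$ is the exact infimum of the guaranteed landing time, over safe controllers for a hover directly above the pad, and over direct controllers for any hover. There is no trade-off between different sizes. From any hover, the bound of Theorem \ref{th:upper} exceeds the best time achievable with full state information by at most the factor $(1+\epsilon)\sqrt{U/(U-D)}$. The constant $\sqrt{U/(U-D)}$ cannot be lowered if $\lambda_+\ge\kappa\lambda_-$. For $D=U/10$ it is about $1.054$. The constant $2A$ in Item 1 is also sharp, since no input can stop a vertical descent with $|v|^2>2Ad$ against a downward disturbance of size $D$.
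\end{remark}

\subsection{Laws that use the optical flow as damping}
Consider flight along the vertical line through the center of the pad, with vertical input and disturbance, both counted positive downwards. With $Y=d/\lambda=1/\varsigma$ and $w=Y\eta^\top\phi$, a memoryless law gives
\begin{equation}\label{eq:vert}
\dot Y=-w,\qquad \lambda\dot w=f(Y,w)+\Delta .
\end{equation}
In this subsection $f$ is locally Lipschitz on $(0,\infty)\times\mathbb R$ and $|f|\le U$. Call $f$ \emph{monotone} if it is non-increasing in $w$. This says that, for a given image of the pad, a faster expansion never produces less braking. Over a centrally symmetric pad, the laws of \cite{tang21,serra16,dong24} have this monotonicity. They keep it when they are saturated, and when their gains and set-points are scheduled on $\varsigma$.

\begin{thm}\label{th:mono}
Let $D>0$, and let $f$ be monotone and safe for \eqref{eq:vert} at the size $\lambda_+$. For any $\lambda\le\lambda_+$ and any initial state at rest, under the constant disturbance $\Delta=-D$, the time needed to descend to the height $\frac D{2U}d(0)$ is at least
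\[
\sqrt{\frac D{8U}\cdot\frac{\lambda_+}\lambda\cdot\frac{d(0)}A}\ .
\]
\end{thm}
\begin{proof}
The proof is in Appendix \ref{ap:mono}.
\end{proof}

\begin{remark}
The order $\sqrt{\lambda_+/\lambda}$ is attained. Put $x=w/\sqrt Y$ and $x_*=\sqrt{A/\lambda_+}$, and take $f=U(1-2\clip{2x/x_*-1})$. Then $\sqrt Y\dot x=(f+\Delta)/\lambda+x^2/2$ is at least $x_*^2$ for $x\le x_*/2$, and is negative at $x=x_*$. Hence a vehicle at rest lands within an absolute constant times $\sqrt{Y(0)}/x_*=\sqrt{\lambda_+d(0)/(\lambda A)}$.
\end{remark}

The law \eqref{eq:law} escapes Theorem \ref{th:mono} by varying on a fine scale. The next result shows that, in vertical flight, every memoryless law that escapes it depends on accurate measurements.

\begin{prop}\label{pr:noise}
Let $D>0$. Suppose that $f$, not necessarily monotone, lands system \eqref{eq:vert} at the size $\lambda_+$ from every state at rest and under every disturbance. Let $0<\sigma<1$ and $\lambda<\lambda_+\min\{1,D/A\}$. Suppose now that the value used for $\varsigma$ in \eqref{eq:y} may be any number in $[(1-\sigma)\varsigma,\varsigma]$. Then, for some initial height, disturbance and measurement error, the descent from rest at the size $\lambda$ takes at least $\sigma\sqrt{\lambda_+d(0)/(2\lambda A)}$.
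\end{prop}
\begin{proof}
The proof is in Appendix \ref{ap:noise}.
\end{proof}

\subsection{Application Scenario}
The same law performs the two-stage maneuver of \cite{tang21} without knowing the size of the window. Let a rectangular window have center $o$, unit normal $\eta_w$ pointing into the room, and shorter side $2\lambda_w$, with $\lambda_w\in[\lambda_-,\lambda_+]$. The normal is obtained from the images of the edges, as in \cite{tang21}. As in \eqref{eq:y}, the bearings of the corners and the flow of the wall give $y_w=(\xi-o)/\lambda_w$ and $\nu_w=v/\lambda_w$. Assume that these two signals remain available until the point $o^*=o+\lambda_w\eta_w$ is reached. This requires the window to stay in view while it is crossed.

Let $\epsilon\le1/5$, and let the vehicle hover outside the room, with its line of sight to $o^*$ within an angle $\pi/6$ of $\eta_w$. Apply \eqref{eq:law} with $(y,\nu,\eta)$ replaced by $(y_w-\eta_w,\nu_w,\eta_w)$. By Item 2 of Theorem \ref{th:upper}, the vehicle comes to rest at $o^*$. On the way it stays in the cone with apex $o^*$, axis $-\eta_w$ and half-angle $\pi/6+2\arcsin(1/10)$. This cone meets the plane of the wall in a disc about $o$ of radius less than $0.9\lambda_w$, so the wall is never touched.

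At $o^*$ the controller switches to the features of the pad. This switch is the only memory used. Let $L_1$ and $L_2$ be the lengths of the two straight legs. The vehicle stays within $3\epsilon L_i$ of leg $i$. If these neighborhoods contain no obstacle, apart from the wall on the first leg and the ground on the second, the vehicle lands without collision in time at most
\[
(1+\epsilon)\,\frac{2\sqrt U}{U-D}\,\big(\sqrt{L_1}+\sqrt{L_2}\big).
\]
No optimality is claimed for the two legs taken together.

\section{Conclusion}\label{sec:conclusion}
For a point-mass quadrotor with bounded thrust and exact bearing and flow measurements, the least guaranteed time to land from a hover on a pad of unknown size is \eqref{eq:T}. This holds for vertical approaches, and for oblique approaches without overshoot. A static image-based law comes arbitrarily close to this time for all sizes at once, so in this model nothing is lost by doing without a depth estimator. In vertical flight under disturbances, memoryless laws that are monotone in the flow lose a factor that grows without bound with the range of sizes.

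The law constructed here marks the limit of the approach and is not meant to be flown as it stands. It varies rapidly, it relies on an ideal attitude loop, and it needs accurate images. The corresponding limits with attitude dynamics or sampling, and the exact time for oblique approaches that may overshoot, remain open.

\appendices
\section{Proof of Theorem \ref{th:lower}}\label{ap:lower}
Consider a run at the size $\lambda$ with $\Delta=-(D/U)u$. Along it $\dot v=(A/U)u$, so $|\dot v|\le A$. Such a motion covers at most $AT^2/4$ between two states of rest separated by a time $T$. This proves Item 3.

For Item 1 let $\bar e=\eta$, and for Item 2 let $\bar e=-\xi(0)/|\xi(0)|$. Put $L=-\bar e^\top\xi$. Every run from rest with the given $y(0)$, at any size, satisfies
\begin{equation}\label{eq:brake}
\dot L^2\le2AL\qquad\text{whenever }\dot L<0 .
\end{equation}
Indeed, suppose that \eqref{eq:brake} fails at some time, and continue the run with $\Delta=D\bar e$. Then $\ddot L\le A$, so $\dot L^2-2AL$ does not decrease while $\dot L<0$. Hence $\dot L$ stays below a negative constant while $L\ge0$. This contradicts safety in Item 1, and directness in Item 2.

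Now let $\lambda'=\kappa_\lambda\lambda\in[\lambda_-,\lambda_+]$ and $\Delta'=(\kappa_\lambda A/U-1)u$. Since $U-D\le\kappa_\lambda A\le U+D$, one has $|\Delta'|\le D$. Moreover,
\[
\frac{u+\Delta'}{\lambda'}=\frac{Au}{U\lambda}=\frac{u+\Delta}\lambda .
\]
By \eqref{eq:img}, the signals $(y,\nu,u)$ of the run chosen at the start also form a run at the size $\lambda'$, with position $\kappa_\lambda\xi$. Applying \eqref{eq:brake} to this second run shows that the first satisfies $\dot L\ge-\sqrt{2AL/\kappa_\lambda}$.

Let $L_*=\kappa_\lambda L(0)/(1+\kappa_\lambda)$. Since $|\ddot L|\le A$, reaching $L_*$ takes at least $\sqrt{2(L(0)-L_*)/A}$. By the bound on $\dot L$, going from $L_*$ to $0$ takes at least $\sqrt{2\kappa_\lambda L_*/A}$. The sum of these two times is $T_\lambda(L(0))$. \hfill$\square$

\section{Proof of Theorem \ref{th:upper}}\label{ap:upper}
The constants implied by $O(\cdot)$ depend only on $U,D,\lambda_\pm$ and $\epsilon$, and $h$ is small in terms of these. The increment of a quantity $Q$ over the interval under discussion is written $[Q]$. Put
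\[
\alpha=\frac A\lambda,\qquad a=\frac{u+\Delta}\lambda,\qquad X=x_K+1 .
\]
Then $|a|\le\kappa\alpha$, and by \eqref{eq:law}
\begin{equation}\label{eq:ba}
b^\top a\ge\alpha|b|\ge\alpha\qquad\text{whenever }|b|\ge1 .
\end{equation}
Let $k^*=\lfloor\log_\rho(\lambda_+/\lambda)\rfloor\le K$, and let $j$ be the least index with $\rho\mu_j>\alpha$. From \eqref{eq:levels},
\begin{equation}\label{eq:idx}
\rho z_{k^*}\le\alpha<\rho^2z_{k^*},\qquad j\le k^*,\qquad \frac\alpha{z_j}\le\rho^4\kappa_\lambda .
\end{equation}
The last inequality combines $\alpha<\kappa\rho^4z_j$ with $z_j\ge z_0=\alpha\lambda/(\rho\lambda_+)$. It will be shown that the vehicle passes every gate below $j$ and never passes gate $k^*$.

Introduce the time $\tau$ by $d\tau=dt/\sqrt r$, and denote $d/d\tau$ by a prime. From \eqref{eq:img} and \eqref{eq:vars} one finds $s'=x$, $e'=-n$, $c'=-\eta^\top n$ and $\omega'=a+x\omega/2$. Therefore
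\begin{equation}\label{eq:tau}
x'=e^\top a+\frac{x^2}2-|n|^2,\qquad
\Big(\frac{|n|^2}2\Big)'=n^\top a+\frac32x|n|^2,\qquad
\frac{|\ell'|}\ell\le|x|+\frac{|n|}c .
\end{equation}
Note also that $\ell\le h^3c$. A solution can be continued as long as $\tau$, $s$, $\log c$ and $\omega$ stay bounded.

The first lemma shows that the lateral motion is confined, and that confining it costs almost no authority along the line of sight.

\begin{lemma}\label{le:tube}
On any interval on which $|x|\le X$:
\begin{enumerate}
\item $N'\le-\alpha/(4h^3)$ almost everywhere on the set where $N_0\le N\le3N_0$;
\item if $N\le N_0$ and $\psi\equiv\pm1$ on the interval, then, with the same sign,
\begin{equation}\label{eq:slack}
\pm\Big([x]-\int\frac{x^2}2\,d\tau\Big)\ge\alpha[\tau]-O(h^3)(1+[\tau]).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For $N\le3N_0$ one has $|n|/c=O(h^3)$, and so $\ell'/\ell=O(1)$.

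1) Write $\hat n=n/|n|$ and $b=b_1e-b_2\hat n$. Then $|b_1|\le1$ and $b_2\ge G(N)\ge N_0$. Hence $\hat n^\top u\le-Ub_2/\sqrt{1+b_2^2}\le-(U+D)/2$, which gives $\hat n^\top a\le-\alpha/2$. By \eqref{eq:tau}, $\ell N'=|n|'-N\ell'\le-\alpha/2+O(h^3)$. The claim follows because $\ell\le h^3$.

2) Here $b=\pm e-n/\ell$, so $|b|\ge1$. The function $V=|n|^2/(2\ell)$ is $O(h^3)$, and $V'=n^\top a/\ell+(3x-\ell'/\ell)V$. Thus
\[
(\pm x-V)'=b^\top a\pm x^2/2+O(h^3).
\]
Use \eqref{eq:ba} and integrate.
\end{proof}

Let $\bar x$ be the solution of $\bar x'=\alpha+\bar x^2/2$, $\bar x(0)=0$, until it reaches $x_j$, and let $\bar x=x_j$ afterwards.

\begin{lemma}\label{le:gates}
Suppose that $N\le N_0$ and $|x|\le x_{k^*}$ at $\tau=0$. Then the solution exists for all $\tau\ge0$, with $N\le N_0$ and $|x|\le x_{k^*}+2h$, and $x\ge x_j-3h$ after a time $\tau=O(1)$. If $x(0)=0$, then $x\ge\bar x-O(h)$ for all $\tau\ge0$.
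\end{lemma}
\begin{proof}
Work on the maximal interval on which $|x|\le X$. There $N\le N_0$ by Lemma \ref{le:tube}, and $x'=O(1)$.

\emph{i) Gate $k^*$ is not passed.} Let $k=k^*$, and consider an interval on which $x\in[x_k+h,x_k+2h]$. By \eqref{eq:idx}, $\kappa\alpha<\mu_k/\rho$. Since $m_kx_k=z_k+\mu_k$, \eqref{eq:tau} gives
\[
\theta_k'=x'-m_kx\le\kappa\alpha-\mu_k+O(h)\le-\tfrac12(1-1/\rho)\mu_0 .
\]
Also $\theta_k'=O(1)$. Hence the set of times at which $\dist(\theta_k,\frac h4\mathbb Z)<2h^2$ consists of $O(1+[\tau]/h)$ intervals. Each has length $O(h^2)$ and changes $x$ by $O(h^2)$. On the remaining $O(1+[\tau]/h)$ intervals $\psi=-1$, and \eqref{eq:slack} applies. Adding all the contributions,
\[
[x]\le-\big(\alpha-z_k-O(h)\big)[\tau]+O(h^2)<h ,
\]
because $\alpha-z_k\ge(\rho-1)z_0$. So $x$ cannot rise from $x_k+h$ to $x_k+2h$.

\emph{ii) Each gate $k<j$ is passed.} Here $\alpha\ge\rho\mu_k$. Consider an interval on which $x\in[x_k-2h,x_k+5h]$, a range that meets no other gate. On any subinterval on which $\theta_k$ stays in one slit, $\psi=1$, and \eqref{eq:slack} gives
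\[
[\theta_k]\ge\big(\alpha-\mu_k-O(h)\big)[\tau]-O(h^3)>-2h^2 .
\]
Thus $\theta_k$ cannot cross a slit downwards. Every range of $\theta_k$ of length $h/2$ contains a whole slit, so $[\theta_k]\ge-h/2$ on the full interval. Since $m_ks'=m_kx\ge\mu_0$, it follows that
\begin{equation}\label{eq:pass}
[x]\ge\mu_0[\tau]-h/2 .
\end{equation}

\emph{iii) Ascent to the level $x_j$.} Let $i$ be an integer such that $I_i=[(i-1)h,(i+1)h]\subset[-X,x_j]$, and suppose that $x\in[ih,(i+1)h)$ at some time.

If $I_i$ meets no gate, then $\psi=1$ while $x\in I_i$, and \eqref{eq:slack} gives $[x]\ge(\alpha+(ih)^2/2-O(h))[\tau]-O(h^3)$. So $x$ reaches the upper end of $I_i$ before the lower end, within a time $h/(\alpha+(ih)^2/2)+O(h^2)$.

If $I_i$ meets a gate, that gate has index $k<j$, and $I_i\subset[x_k-2h,x_k+5h]$. By \eqref{eq:pass}, $x$ again reaches the upper end first, within a time $2h/\mu_0$. This case occurs for at most $5K$ values of $i$.

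In both cases, once $x\ge ih$ it stays above $(i-1)h$. Together with i), this gives $|x|\le x_{k^*}+2h<X$. Since $s'$, $(\log c)'$ and $\omega$ are bounded, the maximal interval is $[0,\infty)$. Adding the times above shows that $x\ge x_j-3h$ after a time $O(1)$.

If $x(0)=0$, the same sum shows that each level $ih\in[0,x_j]$ is reached by the time
\[
\int_0^{ih}\frac{dx}{\alpha+x^2/2}+O(h).
\]
The integral is the time at which $\bar x$ reaches $ih$. As $\bar x'=O(1)$, the last claim follows.
\end{proof}

\textit{Proof of Item 1:}
By the hypothesis and \eqref{eq:idx}, the initial state satisfies
\[
\frac{|\omega|^2}c=\frac{|v|^2}{\lambda d}\le\frac{2\alpha}{\rho^3}<\frac{x_{k^*}^2}\rho .
\]
Suppose first that $N(0)>2N_0$. Define
\[
\Gamma(N)=\int_0^NG,\qquad H=|\omega|+\ell\,\Gamma(N),\qquad J=\frac H{\sqrt c}.
\]
The functions $\Gamma(N)$ and $NG(N)$ are bounded. In particular, $J(0)\le x_{k^*}/\sqrt\rho+O(h^3)<x_{k^*}$.

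As long as $N>2N_0$ and $J\le x_{k^*}$, one has $|\omega|\le X$, $\ell'=O(h^3)$ and $b=-\omega/|\omega|-G(N)n/|n|$. Moreover $|b|\ge1$, since $\omega^\top n\ge0$. Using $(\ell\Gamma)'=G|n|'+\ell'(\Gamma-NG)$ and \eqref{eq:tau},
\[
H'=-b^\top a+\frac{x|\omega|}2+O(h^3).
\]
Furthermore, $x-c'/c=\eta^\top\omega/c\le|\omega|/c$ and $\ell\,\Gamma c'/c=O(h^3)$. By \eqref{eq:ba} and \eqref{eq:idx},
\[
\sqrt c\,J'=H'-\frac{Hc'}{2c}\le-\alpha+\frac{J^2}2+O(h^3)\le-\tfrac12(\rho-1)z_0 .
\]
Hence $J$ decreases while $N>2N_0$. Since $J\ge0$, one has $\int d\tau/\sqrt c=O(1)$ over this phase. As $c\le1$, $|s'|\le X$ and $|(\log c)'|\le J/\sqrt c$, the quantities $\tau$, $s$ and $\log c$ stay bounded. So the phase ends above the ground, with $N=2N_0$ and $|x|\le J(0)$.

In all cases, therefore, the vehicle reaches a state with $N\le2N_0$ and $|x|\le x_{k^*}/\sqrt\rho+O(h^3)$. By Lemma \ref{le:tube}, $N\le N_0$ after a further time $O(h^3)$, during which $x$ changes by $O(h^3)$. Lemma \ref{le:gates} then applies. The height $\lambda rc$ is positive for all $\tau$, and $r=\exp(-s)$ decays exponentially in $\tau$. Hence $T=\int_0^\infty\sqrt r\,d\tau$ is finite, and both $y$ and $\nu=\sqrt r\,\omega$ tend to zero as $t\to T$.

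\textit{Proof of Item 2:}
Now $x(0)=N(0)=0$, so Lemma \ref{le:gates} applies from the start. The landing time is
\begin{equation}\label{eq:time}
T=\sqrt{r(0)}\int_0^\infty\exp\Big(-\frac12\int_0^\tau x\Big)\,d\tau .
\end{equation}
With $\bar x$ in place of $x$, the right-hand side is the duration of a rectilinear motion from rest to rest, of length $r(0)$, with acceleration $\alpha$ followed by deceleration $z_j$. By \eqref{eq:idx} and $r(0)/\alpha=|\xi(0)|/A$, this duration is
\[
\sqrt{2r(0)\Big(\frac1\alpha+\frac1{z_j}\Big)}\le\rho^2\,T_\lambda(|\xi(0)|).
\]
Since $\min\{A\tau/\lambda_+,x_0\}\le\bar x\le X$, replacing $\bar x$ by $\bar x-O(h)$ multiplies the integral in \eqref{eq:time} by at most $1+O(h)\le\rho$. Hence $T\le\rho^3T_\lambda(|\xi(0)|)$, which is the stated bound.

Finally, $s'\ge-O(h)$ at all times, and $s'\ge x_0/2$ after a time $O(1)$. This gives $r\le(1+O(h))r(0)$ and
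\[
\int_0^\infty|e'|\,d\tau\le N_0h^3\int_0^\infty\frac{d\tau}{\cosh s}=O(h^3).
\]
The two remaining inequalities of Item 2 follow. As $\epsilon\le1$, they imply $\xi(0)^\top\xi(t)\ge0$. \hfill$\square$

\section{Proof of Theorem \ref{th:mono}}\label{ap:mono}
Put $\delta=D/(2U)$. Let $T$ be the first time at which $Y=\delta Y(0)$, and assume that it is finite. The closed loop is an autonomous planar system and the run is not an equilibrium, so the zeros of $w$ are simple.

\emph{i) Reduction to an uninterrupted descent.} Let $t_1$ be the last zero of $w$ in $[0,T)$, and let $Y_1=Y(t_1)$. Then $w>0$ on $(t_1,T)$ and $f(Y_1,0)>D$. We claim that $Y_1\ge Y(0)$.

Otherwise, let $t_2$ be the first time at which $Y=Y_1$. At the state $(Y_1,0)$ the height has a strict local maximum, so $t_2<t_1$ and $w(t_2)>0$. In the $(Y,w)$ plane, the arc that starts at $t_2$ lies above the arc that starts at $t_1$, and by uniqueness it cannot meet it. It therefore reaches the height $\delta Y(0)$ no later than its first stop, which occurs by time $t_1<T$. This contradicts the definition of $T$.

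Parametrize the last arc by $l=Y_1-Y\in[0,l_1]$, where $l_1=(1-\delta)Y_1$. By the claim, this part of the arc is completed by time $T$. Along it, $E=w^2/2$ satisfies
\begin{equation}\label{eq:E}
\lambda\frac{dE}{dl}=f(Y,w)-D .
\end{equation}

\emph{ii) A comparison profile.} Release a vehicle at the size $\lambda_+$ from rest at $l=0$, with $\Delta=+D$, and let $w_+(l)$ be its value of $w$. If it stops, in finite time or asymptotically, put $w_+=0$ up to the next $l$ at which $f(Y,0)\ge0$. Release it again from rest there, and repeat.

At a stop $f(Y,0)\le-D$, so by uniform continuity there are finitely many restarts in $[0,l_1]$. Thus $E_+=w_+^2/2$ is Lipschitz, with $E_+(0)=0$. One has $\lambda_+dE_+/dl=f(Y,w_+)+D$ on the arcs, and $dE_+/dl=0>f(Y,0)$ between them. Together with \eqref{eq:brake}, which follows from safety, this gives
\begin{equation}\label{eq:Eplus}
\lambda_+\frac{dE_+}{dl}\ge\max\{f(Y,w_+),-A\}\ \text{ a.e.},\qquad
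\lambda_+E_+(l_1)\le A\delta Y_1 .
\end{equation}

\emph{iii) The descent is slow on a large set.} Let $\mathcal S=\{l\in[0,l_1]:E\le E_+\}$. This is a closed set that contains $0$. Denote its measure by $|\mathcal S|$. On a component of its complement $w>w_+$, so $f(Y,w)\le f(Y,w_+)$ by monotonicity. Also $E=E_+$ at the left end, so the increments over the component satisfy $[E]\ge[E_+]$. By \eqref{eq:E} and \eqref{eq:Eplus},
\[
\lambda_+[E_+]\ge\lambda[E]+D[l]\ge\lambda[E_+]+D[l].
\]
Since $\lambda\le\lambda_+$, this forces $[E_+]>0$, and hence $\lambda_+[E_+]\ge D[l]$.

Add these inequalities over the components, and use $\lambda_+dE_+/dl\ge-A$ on $\mathcal S$. The result is
\[
A\delta Y_1\ge\lambda_+E_+(l_1)\ge D(l_1-|\mathcal S|)-A|\mathcal S| .
\]
As $A+D=U$, this says that $|\mathcal S|\ge(D/U-\delta)Y_1=\delta Y_1$.

Doing the same on $[l,l_1]$, for any $l\in\mathcal S$, gives $\lambda_+E_+(l)\le A\delta Y_1+A|\mathcal S|\le2A|\mathcal S|$. Therefore $w^2\le4A|\mathcal S|/\lambda_+$ on $\mathcal S$, and
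\[
T\ge\int_{\mathcal S}\frac{dl}w\ge\frac12\sqrt{\frac{\lambda_+|\mathcal S|}A}\ge\frac12\sqrt{\frac{\delta\lambda_+Y(0)}A}.
\]
Substituting $Y(0)=d(0)/\lambda$ completes the proof. \hfill$\square$

\section{Proof of Proposition \ref{pr:noise}}\label{ap:noise}
If $|f(Y,0)|\le D$ for some $Y$, a constant disturbance keeps the vehicle at rest there. If $f(Y,0)<-D$ for all $Y$, the vehicle never descends. By continuity, $f(Y,0)>D$ for all $Y$.

A landing at the size $\lambda_+$ with $\Delta=D$ must decelerate at some point $(Y^*,w^*)$ with $Y^*,w^*>0$. There $f(Y^*,w^*)<-D$, and $(w^*)^2\le2AY^*/\lambda_+$ by \eqref{eq:brake}.

Now start from rest at $Y^*$, at the size $\lambda$, with $\Delta=-D$. While $(1-\sigma)Y^*\le Y\le Y^*$, let the reported apparent size be $1/Y^*$, which is an admissible value. The vertical flow $\varphi=w/Y$ then obeys
\[
\dot\varphi=\frac{f(Y^*,Y^*\varphi)-D}{\lambda Y}+\varphi^2 .
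\]
The right-hand side is positive at $\varphi=0$. At $\varphi=w^*/Y^*$ it is at most $2(A/\lambda_+-D/\lambda)/Y^*<0$. Hence $0\le\varphi\le w^*/Y^*$, and reaching the level $(1-\sigma)Y^*$ takes at least
\[
\frac{\sigma Y^*}{w^*}\ge\sigma\sqrt{\frac{\lambda_+Y^*}{2A}} .
\]
Since $Y^*=d(0)/\lambda$, this is the stated bound. \hfill$\square$

\end{document}
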